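\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MT}{\mathrm{MT}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds for Qubit Routing with Commuting Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A quantum processor can apply a two-qubit gate only to neighboring qubits, so a compiler has to move qubits by swap gates.
For commuting gates, this leads to the Token Meeting Problem of Stargalla and Wagner.
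The worst-case numbers of swap layers and of swaps on $n$ qubits were known up to constant factors.
We prove that $\frac14n^{3/2}+\mathcal O(n^{29/20})$ swap layers suffice on every connected hardware graph.
The constant $\frac14$ is optimal.
Furthermore, we show that any $m$ gates on distinct pairs require $m-n^{1+o(1)}$ swaps on a path.
This raises the worst-case lower bound of Stargalla and Wagner from about $\frac14n^2$ to $\frac12n^2-n^{1+o(1)}$ swaps.
Finally, we lower their upper bound of $(n-2)^2$ swaps to $(\frac12+o(1))n^2$ for hardware graphs of sublinear diameter, and to $(1-c)n^2$ with an absolute constant $c>0$ in general.
\end{abstract}

\section{Introduction}
The couplings of a quantum processor form a \emph{hardware graph} $H$.
A gate on two logical qubits can be executed only while they occupy adjacent nodes of $H$.
Swap gates bring qubits together, but each swap adds noise and each layer of swaps takes time.
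It is therefore natural to ask how large this overhead can be.

\textbf{Commuting gates.}
If the gates commute, as in a cost layer of the Quantum Approximate Optimization Algorithm, the only requirement is that each interacting pair is adjacent at some moment.
The interacting pairs form the \emph{algorithm graph} $A$.
Stargalla and Wagner~\cite{SW} call the resulting task the \emph{Token Meeting Problem} (TMP).
They write $\MS(H,A)$ for the least number of swaps and $\MT(H,A)$ for the least number of swap layers, or \emph{steps}.

\textbf{Worst-case bounds.}
Their main bounds state that $\mathcal O(n^2)$ swaps and $\mathcal O(n^2)$ steps always suffice on $n$ nodes, and that $\Omega(n^2)$ swaps and $\Omega(n)$ steps can be necessary \cite[Theorems~3.5 and~3.9]{SW}.
For swaps, their proofs give the upper bound $(n-2)^2$ and, on the path $P_n$, the lower bound $(n-1)(n-2)/4$.
For steps, earlier work on acquaintance time shows that the correct order is $n^{3/2}$~\cite{AS,BST}, but leaves the constant undetermined.

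\subsection{Our Contribution}
Our first main result determines the worst-case number of steps asymptotically (Theorem~\ref{thm:steps} and Corollary~\ref{cor:steps}).
Taking the maximum over all instances on $n$ nodes, we obtain
\[
\max_{H,A}\ \MT(H,A)=\tfrac14n^{3/2}+\mathcal O(n^{29/20}).
\]
The quadratic subdivided stars singled out in~\cite{SW} turn out to be asymptotically worst among all connected graphs.

Our second main result says that a path needs one swap per gate, up to an almost linear error (Theorem~\ref{thm:path}).
For every algorithm graph $A$ with $m$ edges,
\[
\MS(P_n,A)\ge m-n^{1+o(1)},\qquad\text{and hence}\qquad \tbinom n2-n^{1+o(1)}\le\MS(P_n,K_n)\le\tbinom n2 .
\]
The counting argument of~\cite{SW} gives $(m-n+1)/2$.

We also show that $(\frac12+o(1))n^2$ swaps suffice whenever $H$ has diameter $o(n)$, and that $(1-c)n^2$ swaps always suffice (Theorem~\ref{thm:swaps}).
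We do not determine the worst-case constant for swaps over all hardware graphs.

\subsection{Related Work}
The parameter $\MT(H,K_n)$ is the \emph{acquaintance time} of Benjamini, Shinkar and Tsur~\cite{BST}.
O'Gorman et al.~\cite{OHRW} pointed out its relevance to qubit routing.
Benjamini et al.\ constructed graphs that need $\Omega(n^{3/2})$ steps.
Spanning trees of these graphs already refute the conjecture that trees need only $\Theta(n)$ steps \cite[Conjecture~3.12]{SW}.
Angel and Shinkar~\cite{AS} proved the upper bound $\mathcal O(n^{3/2})$.
Our lower bound on steps is the argument of~\cite{BST} with the constant made explicit.
The new part is the matching upper bound, which uses the result of~\cite{AS} on small subtrees.

Swap sequences on a path correspond to arrangements of bi-infinite $x$-monotone curves.
Two tokens that meet without ever being swapped correspond to touching curves.
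Extending work of Fox et al.~\cite{FFPP}, Pach, Rubin and Tardos~\cite{PRT} showed that, for large $t$, $tn$ touching pairs force $\Omega(tn\sqrt{\log t/\log\log t})$ crossings.
Under this correspondence, their theorem already implies
$\MS(P_n,K_n)\ge\frac12n^2-\mathcal O(n^2\sqrt{\log\log n/\log n})$.
To reach an almost linear error, we count only the crossings of pairs that cross more than once.
If there is no such pair, the maximum number of touching pairs is $\Theta(n\log n)$, by work of Pach and Sharir~\cite{PS}; see also~\cite{AK}.

\section{The Token Meeting Problem}
We use the terminology of~\cite{SW}.

\begin{definition}
An \emph{instance} consists of a connected graph $H=(V,E)$ and a graph $A=(Q,C)$ with $|V|=|Q|=n$.
A \emph{placement} is a bijection from the \emph{tokens} $Q$ to the \emph{nodes} $V$.
A \emph{swap} interchanges the tokens on an edge of $H$, and a \emph{step} performs the swaps of a matching.
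Two tokens \emph{meet} when they occupy adjacent nodes.
A \emph{solution} is an initial placement together with a sequence of steps during which every pair in $C$ meets.
The minimum numbers of swaps and of steps of a solution are $\MS(H,A)$ and $\MT(H,A)$.
\end{definition}

For upper bounds, we may take $A=K_n$ and replace $H$ by a spanning tree.
A solution for $K_n$ works from every initial placement.
Any sequence of steps is undone by running it backwards.
Two tokens at distance $d$ can be \emph{exchanged} by $2d-1$ swaps along a shortest path, after which all other tokens are back in place.

We use the following known results.
\begin{lemma}\label{lem:known}
Let $T$ be a tree with $s$ nodes.
\begin{enumerate}
\item[(a)] Any placement can be turned into any other in at most $3s$ steps~\cite{ACG}.
\item[(b)] $\MT(T,K_s)=\mathcal O(s^{3/2})$ \cite[Corollary~2.2]{AS}.
\item[(c)] If $T$ has a path of length $m$ or a node of degree $m$, then $\MT(T,K_s)=\mathcal O(s^2/m)$ \cite[Claims~4.6 and~4.7]{BST}.
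\end{enumerate}
\end{lemma}

We also need to move a few tokens quickly.
The next lemma is a variant of \cite[Claim~2.1]{BST}.
\begin{lemma}\label{lem:route}
In a tree of diameter $D$, any $m$ tokens can be sent to $m$ prescribed distinct nodes in $\mathcal O(D+m)$ steps.
Every other token that did not start on one of these nodes ends where it started.
\end{lemma}
\begin{proof}
The task is to permute a set $S$ of at most $2m$ tokens.
Root the tree and number $S$ by non-decreasing depth.
The $j$-th token waits for $2j$ steps.
It then climbs one edge per step until it is at the root or its parent holds a token of $S$.
The depths of two climbing tokens differ by at least two.
Hence the swaps of each step form a matching, and a token can only be blocked by one that has already stopped.
After $\mathcal O(D+m)$ steps, $S$ occupies a subtree.
Permute $S$ within this subtree by Lemma~\ref{lem:known}(a), and run the climbing steps backwards.
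\end{proof}

\section{Bounds on the Number of Steps}
To finish in about $\frac14n^{3/2}$ steps, a solution must let about $2\sqrt n$ new pairs meet per step.
We show that every tree allows this rate, and that some trees allow no more.

\subsection{Upper Bounds}
We first dispose of trees in which many large subtrees can work in parallel.

\begin{lemma}\label{lem:parallel}
Let $s\ge2$ and $q\ge1$ be integers.
Let $T$ be a tree with $n$ nodes and diameter at most $s$ that has $q$ disjoint subtrees with at least $s$ nodes each.
Then $\MT(T,K_n)=\mathcal O\bigl(n^2/(q\sqrt s)+n^2/s\bigr)$.
\end{lemma}
\begin{proof}
Shrink each subtree to $s$ nodes.
Split the tokens into $g$ groups of size at most $s/2$, where $q\le g=\mathcal O(n/s)$.
The edges of $K_g$ can be partitioned into $g$ matchings, and hence into $\mathcal O(g^2/q)$ matchings with at most $q$ edges.
For each such matching, send each matched pair of groups to its own subtree by Lemma~\ref{lem:route}.
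Then apply Lemma~\ref{lem:known}(b) in all subtrees at once.
This takes $\mathcal O(qs+s^{3/2})$ steps per matching.
\end{proof}

Fix a large constant $\kappa$.
We call a tree with $n$ nodes \emph{critical} if
\begin{itemize}
\item its diameter and its maximum degree are less than $\kappa\sqrt n$, and
\item for every real $s\ge\kappa\sqrt n$, it has fewer than $\kappa\sqrt{n/s}$ disjoint subtrees with at least $s$ nodes each.
\end{itemize}
By Lemmas~\ref{lem:known}(c) and~\ref{lem:parallel}, we can choose $\kappa$ such that every tree that is not critical satisfies $\MT(T,K_n)\le\frac14n^{3/2}$.
For the rest of this subsection, let $n$ be large and put
\[
b=\lceil n^{2/5}\rceil,\qquad k=3b.
\]

\begin{definition}
For integers $\ell,r\ge0$, an \emph{$(\ell,r)$-hub} is a tree with a distinguished \emph{center}, whose removal leaves $r$ single nodes, called \emph{seats}, and $k$ further components with $b+\ell$ nodes each, called \emph{arms}.
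Its \emph{capacity} is $\ell+r$.
\end{definition}

\begin{lemma}\label{lem:hubs}
Every critical tree contains $J=\mathcal O(n^{1/20})$ disjoint hubs whose total capacity $\rho$ satisfies $2\sqrt n-\mathcal O(n^{9/20})\le\rho\le2\sqrt n$.
\end{lemma}
\begin{proof}
Root the tree.
As long as possible, take a deepest node whose remaining subtree has at least $n^{9/10}$ nodes, and cut off this subtree as a \emph{piece}.
Fewer than $n^{9/10}$ nodes are left over.
By criticality, there are fewer than $\kappa n^{1/20}$ pieces.
Deleting the root of a piece splits it into \emph{branches}, each with fewer than $n^{9/10}$ nodes.

For $s\ge\kappa\sqrt n$, the branches with size in $[s,2s)$ have at most $2\kappa\sqrt{ns}$ nodes in total.
Summing a geometric series, the branches of size at least $\kappa\sqrt n$ have $\mathcal O(n^{19/20})$ nodes.
By the degree bound, the branches of size less than $b$ have at most $\kappa n^{1/20}\cdot\kappa\sqrt n\cdot b=\mathcal O(n^{19/20})$ nodes.
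Call all other branches \emph{medium}.
In each piece, set aside the $k$ largest medium branches, or all of them if there are fewer than $k$.
This again involves only $\mathcal O(n^{19/20})$ nodes.

Number the pieces with at least $k$ medium branches by $j=1,\dots,J$.
In piece $j$, let $b+\ell_j$ be the size of the $k$-th largest medium branch, and let $r_j$ be the number of medium branches that were not set aside.
Then piece $j$ contains an $(\ell_j,r_j)$-hub, and $\sum_jr_j(b+\ell_j)\ge n-\mathcal O(n^{19/20})$.
Therefore
\[
\sum_jr_j+\sum_j(b+\ell_j)\ \ge\ 2\Bigl(\sum_jr_j\Bigr)^{1/2}\Bigl(\sum_j(b+\ell_j)\Bigr)^{1/2}\ \ge\ 2\sqrt n-\mathcal O(n^{9/20}).
\]
As $Jb=\mathcal O(n^{9/20})$, the lower bound on $\rho$ follows.
If $\rho>2\sqrt n$, shrink the hubs until $\rho=\lfloor2\sqrt n\rfloor$.
\end{proof}

The center of a hub can pass one token per step from one arm to the next.
Each such token can meet $r$ tokens at the center and $\ell$ more in the arm that it enters.
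To make this precise, index the arms modulo $k$ and let $u_i$ be the neighbor of the center in arm $i$.
In arm $i$, fix a subtree with $b$ nodes that contains $u_i$, and call its nodes \emph{slots}.

\begin{lemma}\label{lem:round}
An $(\ell,r)$-hub with $\ell\le2\sqrt n$ has a sequence of $kb+\mathcal O(n^{3/4})$ steps, called a \emph{round}, with the following effect.
For every $i$, the tokens on the slots of arm $i$ move to the slots of arm $i+1$.
Each of them meets the $r$ tokens on the seats and the $\ell$ tokens on the other nodes of arm $i+1$.
All tokens outside the slots end where they started.
\end{lemma}
\begin{proof}
Let $z$ be the token on the center.
In step $t=0,1,\dots,kb$, swap along the edge from the center to $u_t$, and call this a \emph{visit} to arm $t$.
Arm $0$ is visited $b+1$ times and every other arm $b$ times.
Between two visits to arm $i$, there are $k-1\ge2b$ steps.
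These suffice to exchange the token on $u_i$ with the token on any slot of arm $i$, using only slots of that arm.
We can thus choose which token leaves the arm at each visit.

In the first $b$ visits to an arm, we release the $b$ tokens that started on its slots.
The token $z$ enters arm $0$ in step $0$, and we release it in step $kb$.
A token released in step $t<kb$ lies on the center, where it is adjacent to all seats, and enters the next arm in step $t+1$.

Finally, apply Lemma~\ref{lem:known}(b) in all arms at once and undo these steps.
This takes $\mathcal O((b+\ell)^{3/2})=\mathcal O(n^{3/4})$ steps.
\end{proof}

Next, we combine rounds so that none of the meetings counted in Lemma~\ref{lem:round} is repeated.

\begin{lemma}\label{lem:biclique}
Consider a critical tree with the hubs of Lemma~\ref{lem:hubs}.
Let $X$ and $Y$ be disjoint sets of $x=Jkb$ and $y=k\rho$ tokens.
From any placement, all pairs in $X\times Y$ can meet within $(1+\mathcal O(n^{-1/20}))\,xy/\rho$ steps.
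\end{lemma}
\begin{proof}
Let hub $j$ be an $(\ell_j,r_j)$-hub.
Split $X$ into sets $X_j$ of size $kb$ and $Y$ into sets $Y_j$ of size $k(\ell_j+r_j)$, with indices modulo $J$.
We run $J$ phases.
In phase $e$, hub $j$ handles $X_{j+e}\times Y_j$, and all hubs work in parallel.

At the start of the phase, use Lemma~\ref{lem:known}(a) to fill the slots of hub $j$ with $X_{j+e}$ and the other nodes of its arms with $k\ell_j$ tokens of $Y_j$.
Split the rest of $Y_j$ into $k$ batches of size $r_j$.
Now repeat the following $k$ times: send the next batch of every hub to its seats, and perform a round in every hub.
By Lemma~\ref{lem:route}, seating the batches takes $\mathcal O(\sqrt n)$ steps and leaves the contents of the arms unchanged.
In these $k$ rounds, each token of $X_{j+e}$ enters every arm of hub $j$ and meets every batch.
Hence it meets all of $Y_j$.

The total number of steps is at most
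\[
J\bigl(3n+k(kb+\mathcal O(n^{3/4}))\bigr)=(1+\mathcal O(n^{-1/20}))\,Jk^2b,
\]
and $Jk^2b=xy/\rho$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:steps}
Every TMP instance on $n$ nodes has a solution with at most $\frac14n^{3/2}+\mathcal O(n^{29/20})$ steps.
\end{theorem}
\begin{proof}
We may assume that $A=K_n$ and that $H$ is a critical tree.
In Lemma~\ref{lem:biclique}, we have $x=\mathcal O(n^{17/20})$ and $y=\Theta(n^{9/10})$.
Split the tokens into $g=\lfloor n/y\rfloor$ groups of size $y$ and a last group of smaller size.
Gather each group in turn on a subtree of its own size and apply Lemma~\ref{lem:known}(b).
This handles the pairs inside the groups in $(g+1)\cdot\mathcal O(n+y^{3/2})=\mathcal O(n^{29/20})$ steps.

For $i=1,\dots,g$, let $Y$ be the $i$-th group.
Cover the $n-iy$ tokens of the later groups by $\lceil(n-iy)/x\rceil$ sets $X$ of size $x$ that are disjoint from $Y$, and apply Lemma~\ref{lem:biclique} to each.
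There are at most $n^2/(2xy)+n/y$ applications in total.
They take at most
\[
(1+\mathcal O(n^{-1/20}))\Bigl(\frac{n^2}{2\rho}+\frac{nx}{\rho}\Bigr)=\frac14n^{3/2}+\mathcal O(n^{29/20})
\]
steps.
\end{proof}

\subsection{Lower Bounds}
Let $m=\lceil\sqrt{n-1}\,\rceil$.
Let $S_n$ be a tree on $n$ nodes that consists of a center with at most $m$ attached paths, called \emph{legs}, of at most $m$ nodes each.
For $n=m^2+1$, this is the quadratic subdivided star of~\cite{SW}.
The following count is that of \cite[Propositions~4.3 and~4.4]{BST}.

\begin{lemma}\label{lem:star}
$\MT(S_n,K_n)\ge\frac14n^{3/2}-\mathcal O(n)$.
\end{lemma}
\begin{proof}
Call two tokens \emph{close} if they are adjacent or lie in the same leg.
Initially, at most $nm/2+m$ pairs are close.
In one step, at most one token enters a leg.
A pair that becomes close either consists of this token and another token of that leg, or lies on an edge at the center.
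So at most $2m$ pairs become close per step, and a solution needs at least $(\binom n2-nm/2-m)/(2m)$ steps.
\end{proof}

\begin{corollary}\label{cor:steps}
Both $\MT(S_n,K_n)$ and the maximum of $\MT(H,A)$ over all instances on $n$ nodes are $\frac14n^{3/2}+\mathcal O(n^{29/20})$.
\end{corollary}

\section{Bounds on the Number of Swaps}

\subsection{Upper Bounds}
If $H$ has a Hamiltonian path, reversing the order of the tokens along it is a solution with $\binom n2$ swaps.
For graphs of small diameter, we get the same leading term from a short path that has many nodes close to one of its ends.

\begin{lemma}\label{lem:ball}
Let $L\ge2$ be an integer.
A tree with diameter $D\ge L$ and more than $(L+1)(2L^2)^L\cdot2LD$ nodes has a ball of radius $4D/L$ with more than $2LD$ nodes.
\end{lemma}
\begin{proof}
Suppose there is no such ball, and let $r=\lceil D/L\rceil\le2D/L$.
Root the tree.
Mark the root and, for every $j$, each node of depth $jr$ that has a descendant of depth $(j+1)r$.
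A marked node of depth $jr$ has at most $2LD/r\le2L^2$ marked descendants of depth $(j+1)r$, because these start disjoint paths of length $r$ inside its ball of radius $2r$.
Hence at most $(L+1)(2L^2)^L$ nodes are marked.
Their balls of radius $2r$ cover the tree, which contradicts the assumed number of nodes.
\end{proof}

\begin{theorem}\label{thm:swaps}
For every $\eps>0$ there is a $\delta>0$ such that $\MS(H,A)\le(\frac12+\eps)n^2$ whenever $H$ has diameter at most $\delta n$.
Moreover, there is a $c>0$ such that $\MS(H,A)\le(1-c)n^2$ for every instance.
\end{theorem}
\begin{proof}
Choose an even $L$ that is large in terms of $\eps$, and then $\delta$ small in terms of $L$.
We may assume $n\ge2$, so that $n\ge1/\delta$.
Replace $H$ by a breadth-first search tree, whose diameter $D$ is at most $2\delta n$.

If $D<L$, then some node $v$ has degree at least $2L^2$.
Split the tokens into $\lceil n/L^2\rceil$ groups of size at most $L^2$.
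For each pair of groups, exchange their tokens onto neighbors of $v$, and let each of them step onto $v$ and back.
This costs $\mathcal O(L^3)$ swaps per pair of groups and $\mathcal O(n^2/L)$ swaps in total.

Now let $D\ge L$, and let $v$ be the center of the ball from Lemma~\ref{lem:ball}.
There is a path $v,u_1,\dots,u_\ell$ with $\ell=\lceil D/2\rceil$.
Let $B$ be the ball without $u_1,\dots,u_\ell$.
A \emph{block} is a list of $\ell$ tokens.
Suppose that the block $z_1,\dots,z_\ell$ lies on $u_1,\dots,u_\ell$ and the block $x_1,\dots,x_\ell$ lies in $B$.
For $d=\ell,\dots,1$, exchange $x_d$ onto $v$ and move it to $u_d$ with $d$ swaps.
Afterwards, the second block lies on the path and the first lies in $B$, and no other token has left $B$.
This \emph{replacement} costs at most $\ell(\ell+1)/2+8\ell D/L=(\frac12+\mathcal O(1/L))\ell^2$ swaps.
During it, $x_d$ meets $z_{d'}$ whenever $d+d'>\ell$.

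Given two disjoint sets of $L\ell$ tokens, cut each into $L$ blocks.
With $\mathcal O(L\ell D)$ swaps, put one block on the path and the others in $B$.
Perform $L^2$ replacements along an Euler tour of the complete bipartite graph $K_{L,L}$ on the blocks.
Then do all of this again with every block listed in reverse order.
Now every token of the first set has met every token of the second, at a cost of $(1+\mathcal O(1/L))(L\ell)^2$ swaps.

Split all tokens into groups of size $L\ell$ and apply this to every pair of groups, padding the last group when needed.
The pairs inside one group cost $\mathcal O((L\ell)^2)$ swaps: gather the group on a subtree and use the quadratic bound \cite[Lemma~3.4]{SW}.
The total is $(\frac12+\mathcal O(1/L))n^2+\mathcal O(nL\ell)\le(\frac12+\eps)n^2$.

For the second claim, take the $\delta$ that belongs to $\eps=\frac14$.
It remains to treat trees of diameter $D>\delta n$, for which we refine the depth-first search of~\cite{SW}.
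A tree with $s$ nodes and diameter $d$ has a walk of length $2(s-1)-d$ that visits all nodes and joins the ends of a longest path.
A token that follows this walk meets all others and ends on a leaf.
Delete this leaf, which lowers the diameter by at most one, and repeat.
This uses at most $n(n-1)-D(D+1)/2\le(1-\delta^2/2)n^2$ swaps.
\end{proof}

\subsection{Lower Bounds}
A swap on a path can create two new adjacent pairs.
We show that, up to an almost linear error, it creates at most one on average.

Fix a sequence of single swaps on $P_n$.
We write $p<q$ at a given time if token $p$ is then to the left of token $q$.
A pair of tokens is \emph{repeated} if it is swapped at least twice.
Let $R$ be the total number of swaps of repeated pairs.
A \emph{contact} is a pair that meets but is never swapped.
We write it as $(b,a)$, where $b<a$ at all times.

\begin{proposition}\label{prop:contacts}
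Let $\gamma,M>0$ be fixed and let $n$ be sufficiently large.
If there are $N_0\ge n^{1+\gamma}$ contacts, then $R>MN_0$.
\end{proposition}

Suppose that this fails for arbitrarily large $n$.
We derive four lemmas and then a contradiction.
Implied constants may depend on $\gamma$ and $M$.
Keep only $N=2^h>N_0/2$ of the contacts, so that
\[
N\ge\tfrac12n^{1+\gamma},\qquad R\le2MN,\qquad \log_2n-1\le h\le2\log_2n.
\]
Assign to each contact one time at which its tokens are adjacent.
Order the contacts by these times, breaking ties arbitrarily.

Every token is the \emph{owner} of two \emph{sides}.
The contact $(b,a)$ lies on the left side of $a$, with \emph{partner} $b$, and on the right side of $b$, with partner $a$.
If the tokens of a contact $e$ have distance $d$ in the first placement and $d'$ in the last, its \emph{label} is
\begin{equation}\label{eq:label}
\lambda(e)=\lfloor\log_2d\rfloor-\lfloor\log_2d'\rfloor.
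\end{equation}
There are $\mathcal O(h)$ possible labels.
Two distinct contacts on a common side form a \emph{bad} pair if their partners are a repeated pair.
They form a \emph{good} pair if they do not form a bad pair and have the same label.

The swaps found in parts (a) and (b) of the next lemma are the forced crossings that are also used in~\cite{PRT}.

\begin{lemma}\label{lem:local}\leavevmode
\begin{enumerate}
\item[(a)] Let $e$ precede $e'$ on a common side.
Their partners are swapped between the times of $e$ and $e'$.
If the pair $e,e'$ is not bad, then $\lambda(e)\le\lambda(e')$.
If it is good, then $e$ and $e'$ agree in each of the two terms of~\eqref{eq:label}.
\item[(b)] Let $(b,a),(b,a'),(b',a),(b',a')$ be four distinct contacts.
If $\{a,a'\}$ is not repeated, then $\{b,b'\}$ is repeated.
\item[(c)] Let $e=(b,a)$ form good pairs with $f=(b',a)$ and with $g=(b,a')$.
Suppose that $f$ and $g$ both precede $e$ or both follow $e$.
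Then $\{a',b'\}$ is a repeated pair, and it is swapped between the times of the first and the last of $e,f,g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Both partners always stay on the same side of the owner.
The partner of $e$ is the closer one at the time of $e$, and the partner of $e'$ is the closer one at the time of $e'$.
So they are swapped in between.
If this is their only swap, the partner of $e$ is closer in the first placement and farther in the last.
This gives the remaining claims.

(b) By (a), the tokens $a$ and $a'$ are swapped exactly once.
Say $a<a'$ before this swap.
Then both contacts with $a$ occur before it and both contacts with $a'$ occur after it.
By (a), the tokens $b$ and $b'$ are swapped both before and after it.

(c) Reversing time if necessary, we assume that $f$ and $g$ precede $e$.
By (a), the initial distances of $e,f,g$ lie in a common interval $[2^j,2^{j+1})$.
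So those of $f$ and $g$ add up to more than that of $e$, which means that $b'<a'$ initially.

Since the two pairs are not bad, we have $b<b'$ up to the time of $f$, and $a'<a$ up to the time of $g$.
If $f$ precedes $g$, then at the time of $f$ we have $a'<a$ while $b'$ is the left neighbor of $a$.
Otherwise, at the time of $g$ we have $b<b'$ while $a'$ is the right neighbor of $b$.
In both cases $a'<b'$ at that time.
At the time of $e$, we have $b'<b<a<a'$.
This gives the two required swaps.
\end{proof}

\textbf{Windows and fans.}
For $0\le i\le h$, cut the ordered list of contacts into $2^i$ intervals of equal size, the \emph{windows} of depth $i$.
A swap \emph{lies in} a window if it occurs between the times of its first and its last contact.
A \emph{fan} is given by a side and a window of depth less than $h$ that have a contact in common.
We denote a fan by the set $F$ of these common contacts, but regard fans with different sides or windows as different.
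The earlier and the later half of the window split $F$ into \emph{halves} $F^-$ and $F^+$.

We have $\sum_F|F|=2Nh$.
A side with $d$ contacts has at most $d$ fans with two non-empty halves, so there are at most $2N$ such fans.
Let $\mu(F)$ be the number of bad pairs in $F^-\times F^+$.
The next lemma adapts the multi-scale charging idea of~\cite{PRT} to repeated pairs.

\begin{lemma}\label{lem:mu}
$\sum_F\sqrt{\mu(F)}=\mathcal O(N\sqrt h)$.
In particular, $\sum_F\mu(F)/|F|=\mathcal O(N\sqrt h)$.
\end{lemma}
\begin{proof}
Let $w(F)$ be one plus the number of tokens that are swapped with the owner of $F$ in both halves of its window.
The windows form a binary tree.
Hence a pair with $\sigma\ge1$ swaps is swapped in both halves of at most $\sigma-1$ windows.
Each such window is counted for at most four fans, so
\[
\sum_{F:\,\mu(F)>0}w(F)\le2N+4R.
\]

Fix a window $W$, a direction (left or right), and an ordered repeated pair $(p,p')$.
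Consider the fans $F$ with this window and direction in which $p$ is a partner in $F^-$ and $p'$ is a partner in $F^+$.
Apply Lemma~\ref{lem:local}(a) to a side of $p$ and to a side of $p'$.
It shows that the owners of any two of these fans are swapped in both halves of $W$.
Thus each of these fans has $w(F)$ at least their number, and their values $1/w(F)$ sum to at most one.
By the same lemma, such a fan exists only if a swap of $p$ and $p'$ lies in $W$.
Every swap lies in at most $h$ windows of depth less than $h$.
Summing over all choices gives
\[
\sum_F\frac{\mu(F)}{w(F)}\le4Rh.
\]
The first claim follows from the Cauchy--Schwarz inequality and $R\le2MN$.
The second follows from $\sqrt{\mu(F)}\le|F|$.
\end{proof}

Choose a constant $\beta>0$ so small that an $h$-element set has at most $n^{\gamma/2}$ subsets of size at most $2\beta h$.
This is possible because $h\le2\log_2n$.
Let $\theta=\beta/8$, and call a fan $F$ \emph{balanced} if $|F^-|,|F^+|\ge\theta|F|$.

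\begin{lemma}\label{lem:balanced}
At least $N/2$ contacts lie in at least $\beta h$ balanced fans on each of their two sides.
\end{lemma}
\begin{proof}
In every fan, call the smaller half \emph{minor}, breaking ties arbitrarily.
A contact on a given side is determined by the set of depths at which it lies in a minor half.
So at most $2n^{1+\gamma/2}=o(N)$ contacts lie in at most $2\beta h$ minor halves on one of their sides.
The minor halves of unbalanced fans have total size at most $2\theta Nh$.
So at most $2\theta N/\beta=N/4$ contacts lie in $\beta h$ or more of them.
All remaining contacts have the stated property.
\end{proof}

Let $\nu(F)$ be the number of ordered pairs in $F\times F$ that are not good, including the $|F|$ pairs $(e,e)$.
We show that in most balanced fans almost all pairs are good.
The labels are handled by a standard entropy increment.

\begin{lemma}\label{lem:good}
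$\sum_{F\text{ balanced}}\nu(F)/|F|=o(Nh)$.
\end{lemma}
\begin{proof}
The pairs $(e,e)$ contribute at most $2N$.

\textbf{Bad pairs.}
A bad pair in $F$ is counted by $\mu(F')$ for a fan $F'$ on the same side whose window is contained in that of $F$.
Fix $F'$ and list the balanced fans $F$ of this kind by increasing window.
Their sizes are at least $|F'|$ and grow by a factor of at least $1/(1-\theta)$ from one to the next.
So their values $1/|F|$ sum to at most $1/(\theta|F'|)$.
By Lemma~\ref{lem:mu}, the bad pairs contribute $\mathcal O(N\sqrt h)$.

\textbf{Pairs with different labels.}
For a balanced fan $F$, let $\pi,\pi^-,\pi^+$ be the distributions of the label on $F,F^-,F^+$.
Let $\delta_F$ be the total variation distance between $\pi^-$ and $\pi^+$.
As $\pi$ is a convex combination of $\pi^-$ and $\pi^+$, its distances to them add up to $\delta_F$.
Hence the product distributions $\pi\otimes\pi$ and $\pi^-\otimes\pi^+$ have distance at most $\delta_F$.
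By Lemma~\ref{lem:local}(a), the first label exceeds the second with probability at most $\mu(F)/(\theta|F|)^2$ under $\pi^-\otimes\pi^+$.
Therefore at most $2\mu(F)/\theta^2+2\delta_F|F|^2$ ordered pairs in $F$ have different labels.
By Lemma~\ref{lem:mu}, it remains to bound $\sum\delta_F|F|$.

Let $\Ent(F)$ be the entropy of the label of a uniform element of $F$, and let $D_{\mathrm{KL}}$ denote relative entropy, both with natural logarithms.
For balanced $F$, Pinsker's inequality gives
\begin{align*}
|F|\,\Ent(F)-|F^-|\,\Ent(F^-)-|F^+|\,\Ent(F^+)
&=|F^-|\,D_{\mathrm{KL}}(\pi^-\|\pi)+|F^+|\,D_{\mathrm{KL}}(\pi^+\|\pi)\\
&\ge\theta|F|\delta_F^2.
\end{align*}
The left-hand side is non-negative for every fan.
Its sum over all fans telescopes to the sum of $|F|\,\Ent(F)$ over the fans of depth $0$, which is $\mathcal O(N\log h)$.
By the Cauchy--Schwarz inequality and $\sum_F|F|=2Nh$, we get $\sum_{F\text{ balanced}}\delta_F|F|=\mathcal O(N\sqrt{h\log h})$.
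\end{proof}

We now use the many good pairs, through Lemma~\ref{lem:local}(c), to find too many repeated pairs.

\begin{proof}[Proof of Proposition~\ref{prop:contacts}]
Put $\alpha=\beta^2/28$ and $L=4M/\alpha$.
Fix an integer $q>2L/\alpha$ and an $\eps>0$ with $(2q+1)^2\eps<\alpha^2$.
A contact $e$ of a fan $F$ is \emph{typical in $F$} if
\begin{enumerate}
\item[(T1)] $\nu(F)\le\eps|F|^2$,
\item[(T2)] $e$ forms good pairs with at least $\alpha|F|$ earlier and at least $\alpha|F|$ later contacts of $F$, and
\item[(T3)] the owner of $F$ takes part in at most $L|F|$ swaps of repeated pairs in the window of $F$.
\end{enumerate}

Choose a contact $e=(b,a)$ and depths $i,j\in\{0,\dots,h-1\}$ uniformly and independently.
Let $F$ be the fan of depth $i$ on the left side of $a$ that contains $e$.
Let $G$ be the fan of depth $j$ on the right side of $b$ that contains $e$.
A given fan on a left side is chosen with probability $|F|/(Nh)$, and $e$ is then uniform in it.
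We bound the probability of each failure.
\begin{itemize}
\item By Lemma~\ref{lem:good}, the probability that $F$ is balanced and violates (T1) is $o(1)$.
\item If (T1) holds, then $|F|\ge1/\eps$.
Condition (T2) can fail only if $e$ is among the first or the last $\lceil2\alpha|F|\rceil$ contacts of $F$, or if more than $\alpha|F|$ contacts of $F$ do not form a good pair with $e$.
Given such a fan $F$, this has probability at most $4\alpha+2\eps+\eps/\alpha\le\frac92\alpha$.
\item At each depth, the fans on left sides that violate (T3) have total size at most $2R/L\le\alpha N$.
So (T3) fails with probability at most $\alpha$.
\end{itemize}
For large $n$, the probability that $F$ is balanced and $e$ is not typical in $F$ is thus at most $6\alpha$.
The same holds for $G$.
By Lemma~\ref{lem:balanced}, both fans are balanced with probability at least $\beta^2/2=14\alpha$.
Hence $e$ is typical in both with probability at least $2\alpha$.
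Reflecting the path if necessary, we may assume that with probability at least $\alpha$, the contact $e$ is typical in both and $i\le j$.

By averaging, we can fix a depth $i$ and a fan $G$ of depth at least $i$, on the right side of a token $b$, with two properties.
The fan $G$ satisfies (T1), and at least $\alpha|G|$ of its contacts $(b,a)$ are typical in their fan of depth $i$ on the left side of $a$.
Draw $2q+1$ of these contacts uniformly and independently.
Two given draws fail to form a good pair with probability at most $\eps/\alpha^2$.
By the choice of $\eps$, there is an outcome in which all pairs are good, and in particular all draws are distinct.

The fans of depth $i$ of these contacts share one window $W$.
Let $(b,a_0)$ be a contact among them whose fan $F_0$ is smallest.
Among the others, there are $q$ that all follow it or $q$ that all precede it.
We treat the first case; for the second, replace ``earlier'' by ``later'' below.
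Denote these contacts by $(b,a_1),\dots,(b,a_q)$ and their fans by $F_1,\dots,F_q$.

For $1\le t\le q$, let $B_t$ be the set of partners of the earlier contacts of $F_t$ that form a good pair with $(b,a_t)$.
By (T2), we have $|B_t|\ge\alpha|F_t|$.
For $b'\in B_t$, apply Lemma~\ref{lem:local}(c) to $(b,a_t)$, $(b',a_t)$ and $(b,a_0)$.
It shows that $\{a_0,b'\}$ is a repeated pair with a swap in $W$.
Condition (T3) for $F_0$ gives
\begin{equation}\label{eq:union}
|B_1\cup\dots\cup B_q|\le L|F_0|.
\end{equation}
On the other hand, $\{a_t,a_u\}$ is not repeated for $t\ne u$.
By Lemma~\ref{lem:local}(b), any two tokens of $B_t\cap B_u$ are a repeated pair.
Hence $|B_t\cap B_u|^2\le\nu(F_t)\le\eps|F_t|^2$.
So at least $(\alpha-q\sqrt\eps)|F_t|\ge\alpha|F_0|/2$ tokens of $B_t$ lie in no other $B_u$.
The union therefore has at least $q\alpha|F_0|/2>L|F_0|$ elements, contradicting~\eqref{eq:union}.
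\end{proof}

Our second main result follows.

\begin{theorem}\label{thm:path}
For every $\gamma>0$ and all sufficiently large $n$, every algorithm graph $A=(Q,C)$ on $n$ tokens satisfies
\[
\MS(P_n,A)\ge|C|-n^{1+\gamma}.
\]
In particular, $\binom n2-n^{1+o(1)}\le\MS(P_n,K_n)\le\binom n2$.
\end{theorem}
\begin{proof}
Take a solution and perform its swaps one at a time.
Let $N_0$ be the number of contacts.
At least $|C|-N_0$ distinct pairs are swapped.
A repeated pair with $\sigma$ swaps has $\sigma-1\ge\sigma/2$ swaps beyond its first.
So the solution has at least $|C|-N_0+R/2$ swaps.
By Proposition~\ref{prop:contacts} with $M=2$, either $N_0<n^{1+\gamma}$ or $R/2>N_0$.
The lower bound follows in both cases.
The upper bound comes from reversing the path.
\end{proof}

\section{Conclusion}
We have shown that commuting gates on $n$ qubits can always be routed with $(\frac14+o(1))n^{3/2}$ swap layers, and that subdivided stars need this many.
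On a path, no strategy for the complete algorithm graph saves more than $n^{1+o(1)}$ swaps over reversing the path.
Asymptotically, no hardware graph with a Hamiltonian path or with sublinear diameter needs more swaps than the path.

The following questions remain open.
\begin{itemize}
\item Do $(\frac12+o(1))n^2$ swaps suffice on every connected graph?
By Theorem~\ref{thm:swaps}, only trees of linear diameter are left to consider.
\item Can the error term in Theorem~\ref{thm:path} be reduced to $\mathcal O(n\log n)$, as for sequences without repeated pairs~\cite{PS}?
\item Is the worst-case number of steps $\frac14n^{3/2}+\mathcal O(n)$?
\end{itemize}

\begin{thebibliography}{9}
\bibitem{SW} M.~Stargalla and F.~Wagner.
Optimized qubit routing for commuting gates via integer programming.
arXiv:2507.12199, 2025.

\bibitem{AS} O.~Angel and I.~Shinkar.
A tight upper bound on acquaintance time of graphs.
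\emph{Graphs and Combinatorics} 32, 2016.
Numbering as in arXiv:1307.6029.

\bibitem{BST} I.~Benjamini, I.~Shinkar and G.~Tsur.
Acquaintance time of a graph.
\emph{SIAM Journal on Discrete Mathematics} 28, 2014.
Numbering as in arXiv:1302.2787.

\bibitem{OHRW} B.~O'Gorman, W.~J.~Huggins, E.~G.~Rieffel and K.~B.~Whaley.
Generalized swap networks for near-term quantum computing.
arXiv:1905.05118, 2019.

\bibitem{FFPP} J.~Fox, F.~Frati, J.~Pach and R.~Pinchasi.
Crossings between curves with many tangencies.
In \emph{WALCOM: Algorithms and Computation}, 2010.

\bibitem{PRT} J.~Pach, N.~Rubin and G.~Tardos.
On the Richter--Thomassen conjecture about pairwise intersecting closed curves.
\emph{Combinatorics, Probability and Computing} 25(6):941--958, 2016.

\bibitem{PS} J.~Pach and M.~Sharir.
On vertical visibility in arrangements of segments and the queue size in the Bentley--Ottmann line sweeping algorithm.
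\emph{SIAM Journal on Computing} 20(3):460--470, 1991.

\bibitem{AK} E.~Ackerman and B.~Keszegh.
On the number of tangencies among $1$-intersecting $x$-monotone curves.
arXiv:2305.13807, 2023.

\bibitem{ACG} N.~Alon, F.~R.~K.~Chung and R.~L.~Graham.
Routing permutations on graphs via matchings.
\emph{SIAM Journal on Discrete Mathematics} 7(3):513--530, 1994.
\end{thebibliography}

\end{document}
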